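\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rlx}{\mathrm{relax}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{$k$-State Weighted Automata over Any Alphabet:\\ Polynomial Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a weighted automaton with $n$ states and an integer $k<n$, \emph{approximate minimization}
asks for the $k$-state automaton whose function is closest to that of the input in $\ell_2$. This
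is the problem that a spectral learner faces when its model is smaller than the source of the data.
The standard method truncates the SVD of a Hankel matrix and has only an additive error bound.

We give a deterministic polynomial-time algorithm that returns $k$ states and has approximation
factor $\sqrt{k+1}+\eps$, over every alphabet. More generally, with $m\ge k$ states its squared
error is within $(1+\eps)\frac{m+1}{m+1-k}$ of the $k$-state optimum. Neither the factor nor the
number of states depends on $n$, the alphabet, the word lengths or any singular value. The
trade-off equals the integrality gap of our relaxation, and under the Small-Set Expansion Hypothesis
no constant factor is possible with $k$ states. As a consequence, weighted automata can be learned
properly and agnostically in $\ell_2$ with the same factors.

The algorithm optimizes over the convex hull of projection matrices and rounds the eigenvalues. It
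then tilts the rounded subspace until it defines an automaton. This step is a polynomial-time
version, for finite rank, of the noncommutative Adamyan--Arov--Krein theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{weighted automaton} with $n$ states over a finite alphabet $\Sigma$ is a tuple
$\A=(\alpha,(A_a)_{a\in\Sigma},c)$ with $\alpha,c\in\REAL^n$ and $A_a\in\REAL^{n\times n}$. It maps
a word $w=w_1\cdots w_t$ to
\[
f(w)=c^TA_w\alpha,\qquad A_w:=A_{w_t}\cdots A_{w_1}.
\]
Hidden Markov models, predictive state representations, and linear recurrent networks with
input-dependent transitions all have this form. In the \emph{approximate minimization} problem of
Balle, Panangaden and Precup~\cite{bpp15,bpp19}, the input is an automaton with
$\norm f^2:=\sum_{w\in\Sigma^*}f(w)^2<\infty$ and an integer $k\geq1$. The goal is to approach
\begin{equation}\label{eq:opt}
\opt(f,k):=\inf\{\norm{f-g} : g\text{ is computed by an automaton with at most $k$ states}\}.
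\end{equation}

The problem comes from learning. The usual guarantees for spectral learning~\cite{hkz} assume that
the learner is given the true number of states. With fewer states, these methods may incur
arbitrarily large error~\cite{krs}. As noted in~\cite[Section 8]{bpp19}, a theory for the
non-realizable setting must at least handle data that come from a larger automaton.
Problem~\eqref{eq:opt} is this case with the sampling error removed.

\paragraph{Where is the difficulty?} A function has a $k$-state automaton exactly when its Hankel
matrix $(f(uv))_{u,v}$ has rank at most $k$. However, truncating the SVD destroys the Hankel
structure. Moreover, a word $w$ occupies $|w|+1$ entries of the matrix, so matrix norms give it the
wrong weight. Finally, the output applies the same matrices at every position, so a small error in
them is repeated at every letter. An approximation factor should survive this repetition, which
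leads to the following question.

\medskip\noindent
\textbf{Can we compute, in polynomial time and over any alphabet, a $k$-state automaton whose error
exceeds $\opt(f,k)$ by a factor that depends only on $k$?}

\section{Related Work}
\paragraph{Subspaces.} Greenhut and Feldman~\cite{gf} approximate the $k$-subspace median in
$\REAL^d$ within a factor of $\sqrt d$. They minimize over the convex hull of the projection
matrices, diagonalize the minimizer, and round its eigenvalues. Our algorithm starts from this scheme.
Related relaxations of subspace problems appear in~\cite{dtv,lmtz}.

\paragraph{The case $|\Sigma|=1$.} Here the theorem of Adamyan, Arov and Krein (AAK)~\cite{aak}
yields an optimal approximation in the spectral norm of the Hankel matrix~\cite{glover,lbpr}. The
$\ell_2$ problem is known as $\mathcal H_2$ model reduction, and its standard algorithm seeks a
stationary point~\cite{gab}. Weighted Hankel operators give lower bounds on the optimum~\cite{bcq}.
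It is also classical to write model reduction as matrix inequalities with a rank constraint; see
e.g.~\cite{grig}.

\paragraph{The case $|\Sigma|\geq2$.} This case is our subject. The closest result is that
of~\cite{bpp19}: truncating a canonical form gives $k$ states and squared error at most
$\sum_{i>k}\sigma_i^2$, where $\sigma_i$ are the Hankel singular values. See~\cite{kjs} for a related
bound on a weighted loss. Such a bound may be far from the optimum. For the indicator of a single word
of length $t\geq k$ it equals $t+1-k$, whereas $\opt(f,k)\le1$. Iterative methods for the analogous
problem on bilinear systems again seek stationary points~\cite{bb}.

\paragraph{Words of a fixed length.} For functions on $\Sigma^t$, the tensor-train SVD~\cite{os} has
approximation factor $\sqrt{t-1}$. It uses different matrices at each position, so as an automaton
its output has about $kt$ states.

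\paragraph{Noncommutative AAK theory.} Treil and Volberg~\cite{tv} proved the AAK theorem by a
fixed-point argument, and Popescu~\cite{pop} extended it to several noncommuting variables. Lacroce,
Panangaden and Rabusseau~\cite{lpr} proposed to use this extension for multi-letter automata. They
observed that it is not constructive, and asked for a version that is.

\section{Our Contribution}
We answer the question of Section~\ref{sec:intro} positively. For every $m\ge k$ we compute an
automaton with at most $m$ states whose function $g$ satisfies
\begin{equation}\label{eq:main}
\norm{f-g}^2\le(1+\eps)\,\frac{m+1}{m+1-k}\,\opt(f,k)^2 .
\end{equation}
The algorithm is deterministic, and its bit complexity is polynomial in the input size and
$\log(1/\eps)$; see Corollary~\ref{cor:main}. Three choices of $m$ are of particular interest.
\begin{center}
\begin{tabular}{l|ccc}
number of states & $k$ & $2k-1$ & $k+\lceil k/\eps\rceil-1$\\ \hline
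approximation factor & $\sqrt{(1+\eps)(k+1)}$ & $\sqrt{2(1+\eps)}$ & $1+\eps$
\end{tabular}
\end{center}
Section~\ref{sec:apps} derives an agnostic learner and a constructive AAK theorem.
Section~\ref{sec:lower} shows that~\eqref{eq:main} is tight for our relaxation, and that no constant
factor is possible for $m=k$ under the Small-Set Expansion Hypothesis. We do not prove that
$\sqrt{k+1}$ is optimal among all polynomial-time algorithms.

\paragraph{Novelty.} A $k$-state automaton spans a subspace of functions, of dimension at most $k$,
that is closed under reading a letter. This closure implies one linear matrix inequality, which we add
to the convex hull of projections. We then round at the threshold $k/(m+1)$. This is the usual
filtering step~\cite{lv}, and the resulting ratio is familiar from Frequent Directions~\cite{fd}.

In~\cite{gf}, any $k$ eigenvectors span a feasible solution. Here, rounding the eigenvalues breaks
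the closure inequality. We repair it by tilting the retained eigenvectors towards the discarded ones,
with no extra states and an arbitrarily small extra error. The existence of such a repair is a form
of Popescu's theorem~\cite{pop}, in an inner product that our relaxation selects. Our contributions
are this reduction and an efficient algorithm for the repair. We obtain the tilt as the fixed point of
an explicit rational map, which is built by the standard ``lurking isometry'' device~\cite{am}, and we
compute it by analytic continuation. The proofs do not use~\cite{pop}.

\section{Notation and Definitions}
We write $\Sigma=\{1,\dots,s\}$, and $\varnothing$ for the empty word. The Euclidean norm of a vector
is $|x|$. For a matrix, $\norm X$ is the spectral norm, $\norm X_F$ is the Frobenius norm, and $X^*$
is the conjugate transpose. The semidefinite order is $\preceq$, and semicolons stack matrices
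vertically. All inputs are rational, whereas~\eqref{eq:opt} ranges over real automata.

The \emph{residual} of $v\in\ell_2:=\ell_2(\Sigma^*)$ by a letter $a$ is $(\partial_av)(w):=v(aw)$.
Thus
\begin{equation}\label{eq:pyth}
\norm v^2=v(\varnothing)^2+\sum_a\norm{\partial_av}^2 .
\end{equation}
For $x\in\REAL^n$ let $f_x(w):=c^TA_wx$, so that $f=f_\alpha$ and $\partial_af_x=f_{A_ax}$. We call
$\A$ \emph{admissible} if $x\mapsto f_x$ is an injective map into $\ell_2$.

Exact minimization~\cite{schutz} computes in polynomial time an equivalent automaton for which
$x\mapsto f_x$ is injective, together with an invertible matrix $\Gamma$ whose columns have the form
$A_w\alpha$ with $|w|<n$. Every $f_x$ is then a combination of iterated residuals of $f$. Hence this
automaton is admissible if $f\in\ell_2$.

For a symmetric $Y\in\REAL^{n\times n}$ define the order-preserving maps
\[
\Phi(Y):=\sum_aA_a^TYA_a,\qquad \Psi(Y):=cc^T+\Phi(Y).
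\]
Let $\A$ be admissible. Its \emph{Gramian} $Q\succ0$ is defined by $x^TQx=\norm{f_x}^2$. We have
$x^T\Phi^j(Q)x=\sum_{|w|\ge j}f_x(w)^2\to0$. Every symmetric matrix lies between two multiples of
$Q$, so $\Phi^j\to0$, and $\Phi$ has spectral radius less than $1$. Therefore
$\Lambda:=\sum_{j\geq0}\Phi^j(I)=\sum_wA_w^TA_w\succeq I$ is finite, and $Q,\Lambda$ are the unique
solutions of the linear systems
\begin{equation}\label{eq:gram}
Q=\Psi(Q),\qquad \Lambda=I+\Phi(\Lambda).
\end{equation}
In particular, both are rational and can be computed in polynomial time.

\section{Main Algorithm}
We relax~\eqref{eq:opt} to the following semidefinite program, whose value we denote by $\rlx(\A,k)$.
\begin{equation}\label{eq:sdp}
\begin{split}
\min_{Y=Y^T}\quad&\alpha^T(Q-Y)\alpha\\
\text{s.t.}\quad&0\preceq Y\preceq Q,\qquad \tr(Q^{-1}Y)\le k,\\
&Y\preceq\Psi(Y).
\end{split}
\end{equation}
In a basis where $Q=I$, the first line of constraints describes the convex hull of the projections of
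rank at most $k$. The second line is the closure inequality.

The rounding uses two maps. Let $p,q\geq1$, and let $S$ be a real matrix with $\norm S<1$ and blocks
$S_{11},S_{12},S_{21},S_{22}$. Its block rows have heights $p$ and $sq$, and its block columns have
widths $1+sp$ and $q$. For $K\in\mathbb C^{p\times q}$ with $\norm K\le1$, let $\tilde K$ be the
$(1+sp)\times sq$ matrix that consists of a zero row above $\diag(K,\dots,K)$. Define
\begin{equation}\label{eq:HF}
H(K):=S_{11}(I-\tilde KS_{21})^{-1},\qquad F(K):=S_{12}+H(K)\tilde KS_{22}.
\end{equation}

\begin{algo}[\textsc{WA-Approx}$(\A,k,m,\eps)$]\label{alg:main}
\emph{Input:} an automaton with $f\in\ell_2$, integers $m\ge k\ge1$, and $\eps\in(0,1)$.
\emph{Output:} an automaton with at most $m$ states.
\begin{enumerate}
\item Minimize $\A$ exactly, and let $n$ be its new number of states. If $n\le m$, return $\A$.
\item Set $\beta:=1/\big(n\tr((\Gamma^TQ\Gamma)^{-1})\big)$.
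\item\label{line:sdp} Compute a feasible $Y$ for~\eqref{eq:sdp} whose cost is at most
$\rlx(\A,k)+\eps\beta/2$.
\item Set $\tau:=k/(m+1)$ and $D_0:=(Y-\tau Q)/(1-\tau)$.
\item Set $((B_a),b,\Xi):=\textsc{Round}\big(\A,D_0,\min\{1/2,\ \eps\beta/(2|\alpha|^2)\}\big)$.
\item Return $(\Xi\alpha,(B_a),b)$.
\end{enumerate}
\end{algo}

\begin{algo}[\textsc{Round}$(\A,D_0,\eps)$]\label{alg:round}
\emph{Input:} an admissible automaton, a symmetric $D_0\preceq\Psi(D_0)$, and $\eps\in(0,1)$.
\emph{Output:} transitions $B_a\in\REAL^{p\times p}$, a vector $b\in\REAL^p$, and
$\Xi\in\REAL^{p\times n}$.
\begin{enumerate}
\item Set $\delta:=\eps/(6\tr\Lambda)$ and $D_1:=D_0-2\delta\Lambda$. Let $p$ be the number of positive
eigenvalues of $D_1$. If $p=0$, return the automaton with no states, which computes $0$.
\item\label{line:factor} Compute rational $P\in\REAL^{p\times n}$ and $N\in\REAL^{q\times n}$, with
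$1\le q\le n$, such that $D:=P^TP-N^TN$ satisfies
$\norm{D-D_1}\le\delta/(1+\sum_a\norm{A_a}_F^2)$.
\item Set $\tilde P:=[c^T;PA_1;\dots;PA_s]$ and $\tilde N:=[NA_1;\dots;NA_s]$. Set
\[
X:=[P;\tilde N],\qquad V:=[\tilde P;N],\qquad S:=X(V^TV)^{-1}V^T .
\]
\item Set $\gamma:=\delta/(4\norm V_F^2)$, $\kappa:=1+\norm P_F^2+\norm N_F^2$ and
$\eta:=\eps\gamma/(8\kappa\tr\Lambda)$.
\item\label{line:fix} Compute a rational $K$ with $\norm K\le1$ and $\norm{K-F(K)}\le\eta$; see
Lemma~\ref{lem:fix}.
\item Split $H(K)=[\,b\ \ B_1^T\ \cdots\ B_s^T\,]$, and set $\Xi:=(I-KK^T)^{-1}(P-KN)$. Return
$((B_a),b,\Xi)$.
\end{enumerate}
\end{algo}

\subsection{Algorithm overview}
Suppose that $Q=I$. The quantity $x^TYx$ is the part of $\norm{f_x}^2$ that the fractional solution
claims to capture. At most $m$ eigenvalues of $Y$ exceed $\tau$, so $D_0$ has at most $m$ positive
eigenvalues. Passing from $Y$ to $D_0$ preserves the closure inequality and multiplies the cost by
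$1/(1-\tau)$. Up to $\eps$, this is the only loss in the algorithm.

It remains to remove the negative part of $D\approx D_0$. The rows of $P$ and $N$ may be viewed as the
scaled eigenvectors above and below the threshold. Plain rounding would keep $P^TP$. But taking the
positive part does not preserve the semidefinite order, so $P^TP$ may violate the closure inequality.
There is more freedom: for every $K$ with $\norm K<1$, the matrix
\[
(P-KN)^T(I-KK^T)^{-1}(P-KN)
\]
has rank at most $p$ and dominates $D$. Plain rounding is the choice $K=0$. We choose instead a fixed
point of $F$, for which $H(K)$ supplies the transitions of the new automaton.

\section{Proof of correctness}
We first verify that~\eqref{eq:sdp} is a relaxation. The competing automaton is arbitrary. In
particular, it need not be a compression of $\A$.

\begin{lemma}\label{lem:relax}
Let $\A$ be admissible, and let $g\in\ell_2$ be computed by an automaton with at most $k$ states. Then
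\eqref{eq:sdp} has a feasible $Y$ of rank at most $k$ with $\alpha^T(Q-Y)\alpha\le\norm{f-g}^2$.
Hence $\rlx(\A,k)\le\opt(f,k)^2$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the span of $g$ and its iterated residuals. It is closed under every $\partial_a$,
and it lies in $\ell_2$ by~\eqref{eq:pyth}. Its members are obtained by changing the initial vector of
the automaton for $g$, so $\dim\mathcal V\le k$. Let $\Pi$ be the orthogonal projection onto
$\mathcal V$, and define $Y$ by $x^TYx=\norm{\Pi f_x}^2$. Then $0\preceq Y\preceq Q$ and $Y$ has rank
at most $k$, so $\tr(Q^{-1}Y)\le k$.

The matrix $Z:=Q-Y$ satisfies $x^TZx=\mathrm{dist}(f_x,\mathcal V)^2$. Since $g\in\mathcal V$, we get
$\alpha^TZ\alpha\le\norm{f-g}^2$. By~\eqref{eq:pyth}, and since $\partial_a\Pi f_x\in\mathcal V$,
\[
x^TZx=\norm{f_x-\Pi f_x}^2\ge\sum_a\norm{f_{A_ax}-\partial_a\Pi f_x}^2\ge x^T\Phi(Z)x .
\]
By~\eqref{eq:gram}, the inequality $Z\succeq\Phi(Z)$ is equivalent to $Y\preceq\Psi(Y)$.
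\end{proof}

Next we collect the properties of the maps in~\eqref{eq:HF}.

\begin{proposition}\label{prop:lft}
Suppose that $\norm S\le1-2\gamma$ with $\gamma>0$. Let $K,K'\in\mathbb C^{p\times q}$ have norm at
most $1$, and write $H=H(K)$ and $F=F(K)$. Then
\begin{gather}
[\,I\ \ H\tilde K\,]\,S=[\,H\ \ F\,],\label{eq:id}\\
FF^*+H(I-\tilde K\tilde K^*)H^*\preceq(1-2\gamma)^2I,\label{eq:contr}\\
\norm{F(K)-F(K')}\le\gamma^{-2}\norm{K-K'}.\label{eq:lip}
\end{gather}
In particular, $\norm{F(K)}\le1-2\gamma$.
\end{proposition}
\begin{proof}
Identity~\eqref{eq:id} restates~\eqref{eq:HF}. Multiplying each side by its conjugate transpose gives
\[
HH^*+FF^*\preceq(1-2\gamma)^2(I+H\tilde K\tilde K^*H^*)\preceq(1-2\gamma)^2I+H\tilde K\tilde K^*H^*,
\]
which is~\eqref{eq:contr}. Since $(I-\tilde K'S_{21})^{-1}\tilde K'=\tilde K'(I-S_{21}\tilde K')^{-1}$,
\[
F(K)-F(K')=S_{11}(I-\tilde KS_{21})^{-1}(\tilde K-\tilde K')(I-S_{21}\tilde K')^{-1}S_{22}.
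\]
Both inverses have norm at most $1/(2\gamma)$, which proves~\eqref{eq:lip}.
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:round}]\label{thm:round}
Let $\A$ be admissible, let $D_0\preceq\Psi(D_0)$ have at most $m$ positive eigenvalues, and let
$\eps\in(0,1)$. Then the output of \textsc{Round}$(\A,D_0,\eps)$ has $p\le m$ states, and the functions
$g_\xi(w):=b^TB_w\xi$ satisfy
\[
\norm{f_x-g_{\Xi x}}^2\le x^T(Q-D_0)x+\eps|x|^2\qquad\text{for every }x\in\REAL^n.
\]
\end{theorem}
\begin{proof}
We have $p\le m$ because $D_1\preceq D_0$. If $p=0$, then $D_0\preceq2\delta\Lambda\preceq\eps I$ and
the claim holds. Assume that $p\ge1$. By~\eqref{eq:gram},
$\Psi(D_1)-D_1=\Psi(D_0)-D_0+2\delta I\succeq2\delta I$. The accuracy in Line~\ref{line:factor} then
gives
\begin{equation}\label{eq:D}
\Psi(D)-D\succeq\delta I,\qquad D\succeq D_0-2\delta\Lambda-\delta I\succeq D_0-\tfrac\eps2I.
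\end{equation}

\emph{The matrix $S$ is a strict contraction.} By the definitions of $V$ and $X$,
\[
V^TV-X^TX=cc^T+\Phi(P^TP)+N^TN-P^TP-\Phi(N^TN)=\Psi(D)-D\succeq\delta I .
\]
So $V^TV$ is invertible, $SV=X$, and $\gamma\le1/4$. For a vector $y$ let $x=(V^TV)^{-1}V^Ty$. Then
$|Vx|\le|y|$, and
\[
|Sy|^2=|Xx|^2\le|Vx|^2-\delta|x|^2\le(1-4\gamma)|Vx|^2\le(1-2\gamma)^2|y|^2 .
\]
Thus $\norm S\le1-2\gamma$. Since also $\eta\le\gamma/2$, Proposition~\ref{prop:lft} and
Lemma~\ref{lem:fix} apply. Let $K$ be the matrix from Line~\ref{line:fix}, and put
\[
H:=H(K),\qquad F:=F(K),\qquad W:=I-KK^T\succeq0,\qquad L:=P-KN .
\]

\emph{The norm of $g_\xi$.} We have $\norm{KK^T-FF^T}\le2\eta\le\gamma$ and
$1-(1-2\gamma)^2\ge2\gamma$. Also $I-\tilde K\tilde K^T=\diag(1,W,\dots,W)$. Hence~\eqref{eq:contr}
yields
\[
W\succeq\gamma I+bb^T+\sum_aB_a^TWB_a .
\]
In particular $W\succeq\gamma I$, so $\Xi$ is well defined. Iterating this inequality gives
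$W\succeq\sum_wB_w^T(\gamma I+bb^T)B_w$. Therefore, for every $\xi\in\REAL^p$,
\begin{equation}\label{eq:norm}
\norm{g_\xi}^2\le\xi^TW\xi,\qquad\sum_w|B_w\xi|^2\le\xi^TW\xi/\gamma .
\end{equation}

\emph{The inner product of $g_\xi$ and $f_x$.} Multiplying~\eqref{eq:id} by $V$ on the right gives
$P+H\tilde K\tilde N=H\tilde P+FN$. Since $\tilde P-\tilde K\tilde N=[c^T;LA_1;\dots;LA_s]$, this reads
\[
L=bc^T+R+\sum_aB_a^TLA_a,\qquad\text{where }R:=(F-K)N .
\]
Iterating $j$ times,
\[
\xi^TLx=\sum_{|w|<j}\big(g_\xi(w)f_x(w)+(B_w\xi)^TRA_wx\big)+\sum_{|w|=j}(B_w\xi)^TLA_wx .
\]
Both $\sum_w|B_w\xi|^2$ and $\sum_w|A_wx|^2=x^T\Lambda x$ are finite, so the last sum tends to $0$ by
Cauchy--Schwarz. Using $\norm R\le\eta\norm N$, Cauchy--Schwarz and~\eqref{eq:norm}, we obtain
\begin{equation}\label{eq:inner}
\big|\langle g_\xi,f_x\rangle-\xi^TLx\big|\le\eta\norm N\sqrt{\xi^TW\xi/\gamma}\,\sqrt{x^T\Lambda x}.
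\end{equation}

\emph{The error.} Let $\xi:=\Xi x=W^{-1}Lx$ and $u:=|W^{-1/2}Lx|^2=\xi^TW\xi=\xi^TLx$. We have
$u\le\norm L^2|x|^2/\gamma$, $\norm N\norm L\le2\kappa$ and $\sqrt{\norm\Lambda}\le\tr\Lambda$. So the
right-hand side of~\eqref{eq:inner} is at most $2\eta\kappa\tr(\Lambda)|x|^2/\gamma=\eps|x|^2/4$.
Together with~\eqref{eq:norm}, this gives
\begin{equation}\label{eq:err}
\norm{f_x-g_\xi}^2=x^TQx-2\langle g_\xi,f_x\rangle+\norm{g_\xi}^2\le x^TQx-u+\tfrac\eps2|x|^2 .
\end{equation}
Finally, $Px=Lx+KNx=[\,W^{1/2}\ \ K\,]\,[W^{-1/2}Lx;\,Nx]$, and the matrix $[\,W^{1/2}\ \ K\,]$ has
orthonormal rows. Hence $|Px|^2\le u+|Nx|^2$, that is, $u\ge x^TDx$. Substituting this
and~\eqref{eq:D} in~\eqref{eq:err} proves the theorem.
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:correct}
The output of \textsc{WA-Approx}$(\A,k,m,\eps)$ has at most $m$ states, and its function $g$
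satisfies~\eqref{eq:main}.
\end{theorem}
\begin{proof}
We may assume that $n>m\ge k$. We first show that $\beta\le\rlx(\A,k)$. For a feasible $Y$, the matrix
$Z=Q-Y$ satisfies $Z\succeq0$ and $Z\succeq\Phi^j(Z)$ for all $j$. Hence
$(A_w\alpha)^TZA_w\alpha\le\alpha^TZ\alpha$ for every word $w$, and
\[
1\le n-k\le\tr(Q^{-1}Z)=\tr\big((\Gamma^TQ\Gamma)^{-1}\Gamma^TZ\Gamma\big)
\le\tr\big((\Gamma^TQ\Gamma)^{-1}\big)\tr(\Gamma^TZ\Gamma)\le\alpha^TZ\alpha/\beta .
\]

Now let $Y$ be the matrix from Line~\ref{line:sdp}. The eigenvalues of $Q^{-1/2}YQ^{-1/2}$ are
non-negative, and their sum is at most $k=(m+1)\tau$. So at most $m$ of them exceed $\tau$, and $D_0$
has at most $m$ positive eigenvalues. Since $\Psi$ is affine and $\Psi(Q)=Q$,
\[
\Psi(D_0)-D_0=\frac{\Psi(Y)-Y}{1-\tau}\succeq0,\qquad Q-D_0=\frac{Q-Y}{1-\tau}.
\]
Theorem~\ref{thm:round} with $x=\alpha$ gives
\[
\norm{f-g}^2\le\frac{\rlx(\A,k)+\eps\beta/2}{1-\tau}+\frac{\eps\beta}2
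\le(1+\eps)\,\frac{m+1}{m+1-k}\,\rlx(\A,k).
\]
Lemma~\ref{lem:relax} completes the proof.
\end{proof}

\section{Running time}
The main task is to find the fixed point of $F$. We use the following result.

\begin{theorem}[Earle--Hamilton~\cite{eh}]\label{thm:eh}
A holomorphic map from the open unit ball of a complex Banach space into a concentric ball of radius
less than $1$ has a unique fixed point. Its iterates converge to this point from every starting point.
\end{theorem}

By Proposition~\ref{prop:lft}, the theorem applies to $F$. However, $\gamma$ may be exponentially
small, so plain iteration has no polynomial bound. Instead, we follow the solution of $K=zF(K)$ from
$z=0$ towards $z=1$. It is a bounded holomorphic function on the unit disc, so a short Taylor expansion
suffices to halve the distance to $z=1$.

\begin{lemma}[Fixed point]\label{lem:fix}
Given rational $S,\gamma,\eta$ with $\norm S\le1-2\gamma$ and $0<\eta\le\gamma/2$, a rational $K$ with
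$\norm K<1$ and $\norm{K-F(K)}\le\eta$ can be computed in time polynomial in the bit length of
$(S,\gamma,\eta)$.
\end{lemma}
\begin{proof}
\emph{A family of paths.} Let $E\in\REAL^{p\times q}$ with $\norm E\le\gamma$. For complex $|z|<1$, the
map $T_z(K):=zF(K)+E$ is holomorphic on $\norm K<1$, and its values have norm at most $1-\gamma$. Let
$K_E(z)$ be its unique fixed point. It is the pointwise limit of the iterates $T_z^j(0)$, which are
holomorphic in $z$ and uniformly bounded. By Montel's theorem, $K_E$ is holomorphic on the unit disc.
By Cauchy's estimate, its $t$th Taylor coefficient at a point $z_0\in[0,1)$ has norm at most
$(1-z_0)^{-t}$.

Let $K_0:=K_E(z_0)$. The iterates $T_{z_0}^j$ are uniformly bounded and converge to the constant $K_0$.
By Montel's theorem again, their derivatives $(z_0F'(K_0))^j$ at $K_0$ tend to $0$. Hence
$I-z_0F'(K_0)$ is invertible.

\emph{Computing the coefficients.} Suppose that $E,z_0,K_0$ are rational and given. We claim that the
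first $d$ Taylor coefficients can be computed exactly, in time polynomial in $d$ and in the length of
these data. Let $G:=(I-S_{21}\tilde K)^{-1}S_{22}$. Along the path, $y:=(K,G)$ solves the polynomial
system
\[
K=E+z(S_{12}+S_{11}\tilde KG),\qquad G=S_{22}+S_{21}\tilde KG .
\]
The Jacobian of this system with respect to $y$ is invertible at $z_0$. Indeed, its $G$-block is
multiplication by $I-S_{21}\tilde K_0$, and the Schur complement of this block is $I-z_0F'(K_0)$.
Put $\zeta:=z-z_0$ and $v:=y(z)-y(z_0)=\sum_{t\ge1}v_t\zeta^t$. After multiplication by the inverse
Jacobian, the system becomes
\[
v=\zeta r+\mathcal P(\zeta,v),
\]
where $r$ is a vector and every monomial of $\mathcal P$ has total degree $2$ or $3$. The coefficients
of $r$ and $\mathcal P$ are computable in polynomial time, so they have a common denominator $h$ of
polynomial length.

This equation expresses $v_t$ in terms of $v_1,\dots,v_{t-1}$. By induction, $h^{2t-1}v_t$ is integral:
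a monomial of degree $i\geq2$ contributes terms whose denominators divide $h\cdot h^{2t-i}$. Moreover,
$\norm K\le1$ and $\norm G\le1/\gamma$ on the disc, so the entries of $v_t$ are at most
$\gamma^{-1}(1-z_0)^{-t}$ in absolute value. Thus $v_1,\dots,v_d$ have polynomial length, which proves
the claim.

\emph{Following the paths.} Set
\[
J:=\lceil\log_2(2/\eta)\rceil,\qquad d:=\big\lceil\log_2\big(8J/(\eta\gamma^2)\big)\big\rceil,
\qquad z_j:=1-2^{-j}.
\]
We compute rational matrices $K^{(0)}:=0,K^{(1)},\dots,K^{(J)}$ such that
\begin{equation}\label{eq:inv}
\norm{K^{(j)}}<1\quad\text{and}\quad\norm{E_j}\le\frac{j\eta}{2J},\qquad\text{where }
E_j:=K^{(j)}-z_jF(K^{(j)}).
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j<J$. Then $\norm{E_j}\le\gamma$, and by
uniqueness $K^{(j)}$ is \emph{exactly} $K_{E_j}(z_j)$. Evaluate at $z_{j+1}$ the degree-$d$ Taylor
polynomial of $K_{E_j}$ around $z_j$. Round each entry to a multiple of $2^{-d}/(pq)$, and call the
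result $K^{(j+1)}$.

Since $z_{j+1}-z_j=(1-z_j)/2$, the truncation error is at most $\sum_{t>d}2^{-t}=2^{-d}$. The rounding
error is also at most $2^{-d}$. So $K^{(j+1)}$ is within $2^{1-d}<\gamma$ of $K_{E_j}(z_{j+1})$, whose
norm is at most $1-\gamma$. By~\eqref{eq:lip},
\[
\norm{E_{j+1}-E_j}\le(1+\gamma^{-2})2^{1-d}\le\frac\eta{2J}.
\]
This proves~\eqref{eq:inv} for $j+1$. At the end,
$\norm{K^{(J)}-F(K^{(J)})}\le\norm{E_J}+2^{-J}\le\eta$. Every entry of $K^{(j)}$ has $O(d+\log(pq))$
bits, and $E_j$ is computed directly from $K^{(j)}$. Hence each of the $J$ steps takes polynomial time.
\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Algorithms~\ref{alg:main} and~\ref{alg:round} run in time polynomial in the bit length of their inputs.
\end{theorem}
\begin{proof}
In Line~\ref{line:factor} of Algorithm~\ref{alg:round}, symmetric Gaussian elimination writes
$D_1=\sum_id_ir_ir_i^T$ with rational $d_i$ and linearly independent rational vectors $r_i$. By
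Sylvester's law of inertia, exactly $p$ of the $d_i$ are positive. Approximate each $\sqrt{|d_i|}$ to
polynomially many bits. The resulting rows $\sqrt{|d_i|}\,r_i^T$ form $P$ for $d_i>0$, and $N$ for
$d_i<0$. If no $d_i$ is negative, let $N$ be a zero row. Line~\ref{line:fix} is covered by
Lemma~\ref{lem:fix}.

For Line~\ref{line:sdp} of Algorithm~\ref{alg:main}, let $t:=1/(2\tr(Q^{-1}\Lambda))$, so that
$tI\preceq t\Lambda\preceq Q/2$. Let $Y_0:=(Q-t\Lambda)/(2n)$. By~\eqref{eq:gram}, each of $Y_0$,
$Q-Y_0$ and $\Psi(Y_0)-Y_0$ dominates $\frac t{2n}I$. Also $\tr(Q^{-1}Y_0)\le1/2$. So the feasible set
of~\eqref{eq:sdp} lies between two balls around $Y_0$ whose radii have polynomial bit length. Under
this condition, the ellipsoid method~\cite{gls} finds an exactly feasible rational point within
$\eps\beta/2$ of the optimum in polynomial time. The remaining lines are rational linear algebra.
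\end{proof}

Theorems~\ref{thm:correct} and~\ref{thm:time} together give the main result.

\begin{corollary}[Approximate minimization]\label{cor:main}
Let $\A$ be a rational weighted automaton over any finite alphabet that computes $f\in\ell_2$. Let
$m\ge k\ge1$ and $\eps\in(0,1)$. In deterministic time polynomial in the input size and
$\log(1/\eps)$, we can compute an automaton with at most $m$ states whose function $g$ satisfies
\[
\norm{f-g}\le\sqrt{(1+\eps)\,\frac{m+1}{m+1-k}}\cdot\opt(f,k).
\]
\end{corollary}

\section{Applications}\label{sec:apps}
\paragraph{Learning without realizability.} The next result assumes nothing about the source of the
data. As in spectral learning, the hypothesis is a weighted automaton and may take negative values.

\begin{corollary}[Proper agnostic learning]
Let $\pi$ be any distribution on $\Sigma^*$, let $m\ge k\ge1$ and $\eps,\delta\in(0,1)$, and let $C$ be
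the factor in Corollary~\ref{cor:main}. From $\nu$ independent samples, in time polynomial in their
total size and $\log(1/\eps)$, we can compute an automaton with at most $m$ states whose function $g$
satisfies, with probability at least $1-\delta$,
\[
\norm{\pi-g}\le C\cdot\opt(\pi,k)+(C+1)\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt\nu}.
\]
\end{corollary}
\begin{proof}
The prefix tree of the sample is an automaton for the empirical distribution $\hat\pi$. Apply
Corollary~\ref{cor:main} to it, and let $e:=\norm{\pi-\hat\pi}$. Then
$\norm{\pi-g}\le e+C\,\opt(\hat\pi,k)\le e+C(\opt(\pi,k)+e)$. We have $\mathbb Ee^2\le1/\nu$, and
replacing one sample changes $e$ by at most $\sqrt2/\nu$. By McDiarmid's inequality,
$e\le(1+\sqrt{\ln(1/\delta)})/\sqrt\nu$ with probability at least $1-\delta$.
\end{proof}

\paragraph{A constructive AAK theorem.} Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Q$. By the
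Eckart--Young--Mirsky theorem, for every subspace of $\ell_2$ of dimension $m<n$ there is a unit vector
$x$ such that $f_x$ has squared distance at least $\mu_{m+1}$ from it. If the transitions are jointly
contractive, we can approach this bound with a subspace that comes from an automaton.

\begin{corollary}
Let $\A$ be admissible with $\sum_aA_a^TA_a\preceq I$. Let $m<n$, let $\mu\ge\mu_{m+1}$ be rational,
and let $\eps\in(0,1)$. In polynomial time we can compute $((B_a),b,\Xi)$ with at most $m$ states such
that $\norm{f_x-g_{\Xi x}}^2\le(\mu+\eps)|x|^2$ for all $x$.
\end{corollary}
\begin{proof}
The matrix $D_0:=Q-\mu I$ has at most $m$ positive eigenvalues, and
$\Psi(D_0)-D_0=\mu(I-\Phi(I))\succeq0$. Apply Theorems~\ref{thm:round} and~\ref{thm:time}.
\end{proof}

This makes the invariant-subspace form of the noncommutative AAK theorem constructive for the
finite-rank operator $x\mapsto f_x$. It does not solve the further problem in~\cite{lpr} of minimizing
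the spectral norm of the Hankel matrix of $f-g$.

\section{Lower Bounds}\label{sec:lower}
Both bounds use the same family of automata. Consider a Markov chain on $n$ states with a start state
$o$ and rational transition probabilities $M_{uv}$. At state $u$ it stops with probability
$t_u=1-\sum_vM_{uv}$. Assume that only one $t_u$ is non-zero, that it is the square of a rational, and
that the chain stops almost surely from every state.

The \emph{chain automaton} has a letter for each pair $(u,v)$, with matrix $\sqrt{M_{uv}}\,e_ve_u^T$.
Its vectors are $\alpha=e_o$ and $c=(\sqrt{t_u})_u$. To make the weights rational, replace each letter
by parallel letters whose squared weights sum to $M_{uv}$. Few letters are needed, since
$i/j=ij/j^2$, and the base-$4$ expansion writes $ij$ as a sum of $O(\log(ij+1))$ squares. The functions
$f_{e_u}$ have unit norm and disjoint supports, so the automaton is admissible and $Q=I$.

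Deleting a set $U$ of states with $o\notin U$ gives squared error equal to the probability that the
chain visits $U$. The next lemma says that general automata do no better than fractional deletion.

\begin{lemma}\label{lem:chain}
Let $f$ be computed by a chain automaton, and let $g\in\ell_2$ have at most $m$ states. There is
$x\in[0,1]^n$ with $\sum_ux_u\ge n-m$ and the following property. If each visit to $u$ kills the chain
independently with probability $x_u$, then $\norm{f-g}^2\ge\Pr[\text{the chain is killed}]$.
\end{lemma}
\begin{proof}
Take $Y$ of rank at most $m$ from Lemma~\ref{lem:relax}. The matrix $\Psi(Y)$ is diagonal, with entries
$\psi_u=t_u+\sum_vM_{uv}Y_{vv}$. Let $\Delta$ be diagonal with entries $\psi_u^{-1/2}$, or $0$ where
$\psi_u=0$. Then $0\preceq\Delta Y\Delta\preceq I$, so its trace is at most $m$. Define
$x_u:=1-(\Delta Y\Delta)_{uu}$. Then $\sum_ux_u\ge n-m$, and
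\[
Y_{uu}=(1-x_u)\Big(t_u+\sum_vM_{uv}Y_{vv}\Big)\qquad\text{for every }u.
\]
The probabilities of surviving from each state solve the same linear system. Its solution is unique
because $M^j\to0$. So the killing probability is $1-Y_{oo}=\alpha^T(Q-Y)\alpha\le\norm{f-g}^2$.
\end{proof}

\begin{proposition}[Integrality gap]
For all $m\ge k\geq1$ and $\eps>0$ there is an automaton with $\opt(f,m)^2\ge1-\eps$ and
$\rlx(\A,k)\le\frac{m+1-k}{m+1}$.
\end{proposition}
\begin{proof}
Take $n=m+1$ states. One state stops with probability $t$, and every move leads to a uniformly random
state. The matrix $Y=(k/n)I$ is feasible and has cost $1-k/n$. In Lemma~\ref{lem:chain} we have
$\sum_ux_u\ge1$, so each move kills with probability at least $1/n$. For every $\ell\ge1$, the survival
probability is therefore at most $\ell t+(1-1/n)^\ell$. Choose $\ell$ large and then $t$ small.
\end{proof}

The \emph{expansion} of a vertex set $U$ in a regular graph is the probability that a random step from
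a uniform vertex of $U$ leaves $U$. The Small-Set Expansion Hypothesis~\cite{rs} states that for every
$\eta>0$ there is $\delta>0$ such that the following cases are NP-hard to distinguish, given a regular
graph on $\nu$ vertices. In the \emph{yes} case, some set of $\delta\nu$ vertices has expansion at most
$\eta$. In the \emph{no} case, every such set has expansion at least $1-\eta$.

\begin{theorem}[Hardness]
Assume the Small-Set Expansion Hypothesis, and let the alphabet be part of the input. For every
$C\geq1$ there is $\delta'>0$ such that it is NP-hard to find an automaton with at most
$(1+\delta')k$ states and error at most $C\cdot\opt(f,k)$.
\end{theorem}
\begin{proof}
Fix an integer $\ell>7C^2$. Let $\eta:=1/(6\ell)$, take the corresponding $\delta$, and put
$\delta':=\delta/4$. We may assume that $\nu$ is large. The chain moves from $o$ to a uniform vertex of
the graph. From a vertex, it takes a random step with probability $\theta:=1-1/\ell$. Otherwise it moves
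to a final state, where it stops. So $n=\nu+2$, and we set $k:=n-\delta\nu$.

In the yes case, delete the set $U$ of small expansion. The walk starts in $U$ with probability
$\delta$. It enters $U$ from outside at step $j\geq1$ with probability at most $\theta^j\eta\delta$.
Hence $\opt(f,k)^2\le\delta+\ell\eta\delta=7\delta/6$.

In the no case, let $g$ have at most $(1+\delta')k$ states, and take $x$ from Lemma~\ref{lem:chain}.
Its sum over the vertices is at least
$\delta\nu-\delta n/4-2\ge r:=\lfloor\delta\nu/2\rfloor\ge\delta\nu/3$. Decreasing $x$ cannot increase
the killing probability, so assume that $x$ is supported on the vertices and has sum exactly $r$.

Let $\Omega$ be the walk matrix of the graph, which is symmetric and doubly stochastic. If
$y,y'\in[0,1]^\nu$ both have sum $r$, then $y^T\Omega y'\le\eta\delta\nu$. Indeed, the maximum is
attained at the indicators of two $r$-sets, and their union lies in a set of size $\delta\nu$. Taking
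$y=x$ and $y'=\Omega^{j-1}x$ gives $x^T\Omega^jx\le\eta\delta\nu$ for all $j\ge1$.

Run the walk until it stops, and toss a killing coin at every visit. The coin at step $j\geq0$ is
tossed and succeeds with probability $\theta^jr/\nu$. For $i<j$, both coins succeed with probability
$\theta^jx^T\Omega^{j-i}x/\nu\le\theta^j\eta\delta$. By inclusion--exclusion,
\[
\norm{f-g}^2\ge\sum_{j\ge0}\theta^j\frac r\nu-\sum_{j\ge1}j\theta^j\eta\delta
\ge\frac{\ell\delta}3-\ell^2\eta\delta=\frac{\ell\delta}6>C^2\cdot\frac{7\delta}6 .
\]
Given an automaton for $g$, we can compute $\norm{f-g}^2$ exactly by minimizing an automaton for $f-g$
and solving~\eqref{eq:gram}. Thus a $C$-approximation distinguishes the two cases.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aak} V. Adamyan, D. Arov and M. Krein. Analytic properties of Schmidt pairs for a Hankel
operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sbornik}, 1971.
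\bibitem{am} J. Agler and J. McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. AMS, 2002.
\bibitem{bpp15} B. Balle, P. Panangaden and D. Precup. A canonical form for weighted automata and
applications to approximate minimization. \emph{LICS}, 2015. arXiv:1501.06841.
\bibitem{bpp19} B. Balle, P. Panangaden and D. Precup. Singular value automata and approximate
minimization. \emph{Math. Struct. Comput. Sci.}, 2019. arXiv:1711.05994.
\bibitem{bcq} L. Baratchart, S. Chevillard and T. Qian. Minimax principle and lower bounds in
$H^2$-rational approximation. \emph{J. Approx. Theory}, 2016.
\bibitem{bb} P. Benner and T. Breiten. Interpolation-based $\mathcal H_2$-model reduction of bilinear
control systems. \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\bibitem{dtv} A. Deshpande, M. Tulsiani and N. Vishnoi. Algorithms and hardness for subspace
approximation. \emph{SODA}, 2011.
\bibitem{eh} C. Earle and R. Hamilton. A fixed point theorem for holomorphic mappings.
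\emph{Proc. Sympos. Pure Math.} 16, 1970.
\bibitem{fd} M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent Directions: simple and
deterministic matrix sketching. \emph{SIAM J. Comput.}, 2016.
\bibitem{glover} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and
their $L^\infty$-error bounds. \emph{Int. J. Control}, 1984.
\bibitem{gf} D. Greenhut and D. Feldman. $k$-PCA for (non-squared) Euclidean distances: polynomial time
approximation. arXiv:2507.14631, 2025.
\bibitem{grig} K. Grigoriadis. Optimal $H_\infty$ model reduction via linear matrix inequalities:
continuous- and discrete-time cases. \emph{Systems \& Control Letters}, 1995.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{gab} S. Gugercin, A. Antoulas and C. Beattie. $\mathcal H_2$ model reduction for large-scale
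linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem{hkz} D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models.
\emph{J. Comput. Syst. Sci.}, 2012.
\bibitem{kjs} A. Kulesza, N. Jiang and S. Singh. Low-rank spectral learning with weighted loss
functions. \emph{AISTATS}, 2015.
\bibitem{krs} A. Kulesza, N. R. Rao and S. Singh. Low-rank spectral learning. \emph{AISTATS}, 2014.
\bibitem{lbpr} C. Lacroce, B. Balle, P. Panangaden and G. Rabusseau. Optimal approximate minimization
of one-letter weighted finite automata. arXiv:2306.00135, 2023.
\bibitem{lpr} C. Lacroce, P. Panangaden and G. Rabusseau. Towards an AAK theory approach to approximate
minimization in the multi-letter case. arXiv:2206.00172, 2022.
\bibitem{lmtz} G. Lerman, M. McCoy, J. Tropp and T. Zhang. Robust computation of linear models by convex
relaxation. \emph{Found. Comput. Math.}, 2015.
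\bibitem{lv} J.-H. Lin and J. Vitter. $\eps$-approximations with minimum packing constraint violation.
\emph{STOC}, 1992.
\bibitem{os} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 2011.
\bibitem{pop} G. Popescu. Multivariable Nehari problem and interpolation. \emph{J. Funct. Anal.}, 2003.
\bibitem{rs} P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture.
\emph{STOC}, 2010.
\bibitem{schutz} M. P. Sch\"utzenberger. On the definition of a family of automata.
\emph{Information and Control}, 1961.
\bibitem{tv} S. Treil and A. Volberg. A fixed point approach to Nehari's problem and its applications.
\emph{Oper. Theory Adv. Appl.} 71, 1994.
\end{thebibliography}
\end{document}
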